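# On the Limits of Linear Redistribution of VCG Payments under Arbitrary Rankings of the Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Groves mechanism assigns $p\ge2$ heterogeneous objects to $n>p$ agents with unit demand. It returns part of the Clarke surplus through a deterministic, anonymous rebate function, subject to feasibility and individual rationality. A linear rebate function ranks the bids of the other agents and applies a fixed coefficient vector at each rank. Gujar and Narahari proved, for one particular ranking, that all such functions have worst case efficiency zero. We determine what is achievable when the ranking is arbitrary and may separate equal bids. Non-zero efficiency is possible if and only if $n\ge p^2+2$. For fixed $p$ and growing $n$, the least worst case fraction of the surplus that is wasted is $n^{-\Theta(\log n)}$ when $p=2$, and $n^{-\Theta(\log n/\log\log n)}$ when $p\ge3$. Non-linear rebate functions are known to waste an exponentially small fraction. The freedom to separate equal bids is necessary when ties can occur, and the threshold and the rates are unchanged when ties are excluded.

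## 1 Introduction

Suppose that $p$ distinct public resources are to be shared among $n>p$ agents, each of whom can use one. Clarke's mechanism is allocatively efficient and dominant strategy incentive compatible (DSIC), but it collects money that the planner may not want. A *redistribution mechanism* pays each agent a *rebate* that depends only on the bids of the others. Its *efficiency* is the fraction of the Clarke surplus that it returns in the worst case, and its *waste* is one minus its efficiency.

For identical objects, the best rebate function is linear in the sorted bids. For heterogeneous objects the bids are vectors, so a linear rebate function has two ingredients: a list of coefficient vectors, and a *ranking* that decides which bid meets which vector. Gujar and Narahari [3] fix a ranking and prove that no choice of coefficients gives non-zero efficiency.

In this paper, we ask how far that theorem can be strengthened when the designer chooses the ranking too. We find the exact range of $n$ in which it holds for every ranking. Beyond that range, we find the order of magnitude of the exponent of the best possible waste.

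### 1.1 Relevant Work

Bailey [1] and Cavallo [2] gave early rebate functions. Moulin [12] and Guo and Conitzer [8] found the worst case optimal one for identical objects. Its waste is

$$w^*(n,p)=\binom{n-1}{p}\Big/\sum_{k=p}^{n-1}\binom{n-1}{k}.$$

This is below 1 exactly when $n\ge p+2$, and it equals $2^{-n+O(\log n)}$ for fixed $p$.

The closest work is that of Gujar and Narahari [3,4]. Besides the impossibility theorem, they give a linear mechanism for a one-dimensional domain of valuations and propose a non-linear mechanism, HETERO. They note in [4] that other kinds of linearity, such as linearity in the individually sorted bid components, are unexplored. Guo [6] proved that HETERO attains $w^*(n,p)$ for heterogeneous objects. Manisha, Jawahar and Gujar [11] trained linear rebate functions under a different ranking and also obtained efficiency zero. We know of no earlier result on the best linear rebate function over all rankings.

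Our construction borrows two ideas. The first is to combine the surpluses of groups from which some agents have been deleted, as in HETERO and in [8]. We do so by repeated error correction, a scheme that Guo [7] uses for public projects. The second is the differencing method of Karmarkar and Karp [9] for number partitioning.

### 1.2 Contributions and Outline

Let $w_L(n,p)$ be the infimum of the waste over all rankings and all feasible, individually rational, deterministic, anonymous linear rebate functions. We prove the following for $n>p\ge2$.

- $w_L(n,p)<1$ if and only if $n\ge p^2+2$ (Theorems 1 and 3).
- For fixed $p$ and $n\to\infty$ (Theorems 2 and 4),
$$w_L(n,2)=n^{-\Theta(\log n)},\qquad w_L(n,p)=n^{-\Theta(\log n/\log\log n)}\quad(p\ge3).$$
- The lower bounds on the waste hold for every piecewise linear rebate function with at most $n^2$ distinct coefficients. This includes the componentwise variant mentioned in [4]. For fixed $p$ and large $n$, worst case optimality requires more than $2^{\sqrt n/4}$ distinct coefficients (Corollary 1).

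Our positive results do not contradict [3]. We do not impose the properties that [3] asks of its ranking, and in particular our rankings may separate equal bids. Appendix A shows that this is unavoidable when ties can occur. It also shows that $w_L$ is unchanged on the domain without ties, where every ranking is a strict order of the bids.

Section 2 fixes notation. Section 3 proves the two impossibility results, and Sections 4 and 5 give the matching mechanisms. Section 6 concludes.

## 2 Preliminaries and Notation

**Table 1.** Notation

| | |
|---|---|
| $b,\ b_{-i}$ | A profile of $n$ bids in $[0,\infty)^p$, and the bids other than that of agent $i$ |
| $m$ | $n-1$ |
| $X,\ Y$ | Groups of agents, identified with their multisets of bids; always $\lvert Y\rvert=m$ |
| $W(X)$ | The value of an optimal allocation to $X$ |
| $t(X)$ | The Clarke surplus, $\sum_{a\in X}W(X-a)-(\lvert X\rvert-1)W(X)$ |
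| $u_j,\ \mathbf 1$ | The $j$th unit vector and the all-ones vector of $\mathbb R^p$ |
| $(\cdot,\cdot)$ | The inner product |

### 2.1 Linear Rebate Functions

A deterministic, anonymous rebate function is a function $f$ on multisets of $m$ bids. Agent $i$ receives $f(b_{-i})$, so the mechanism is Groves and hence DSIC. It is *individually rational* if $f\ge0$, and *feasible* if $\sum_i f(b_{-i})\le t(b)$ for all $b$. Its efficiency is

$$e=\inf_{b:\,t(b)>0}\frac{\sum_i f(b_{-i})}{t(b)}.$$

**Definition 1.** *A ranking is any rule that lists each multiset $Y$ of $m$ bids as a sequence $(y_1,\dots,y_m)$. A rebate function is linear if, for some ranking and some fixed $c_0\in\mathbb R$ and $c_1,\dots,c_m\in\mathbb R^p$,*

$$f(Y)=c_0+\sum_{k=1}^{m}(c_k,y_k).$$

We call position $k$ a *slot* with coefficient $c_k$. It is a *zero slot* if $c_k=0$.

Zero bids change neither $W$ nor $t$. For a group $X$ of $s\le m$ bids, we write $f(X)$ for the value of $f$ on $X$ padded with zero bids. When $X$ is padded to a profile of $n$ bids, the total rebate is

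$$T(X)=(n-s)f(X)+\sum_{a\in X}f(X-a).\tag{1}$$

### 2.2 Properties of the Clarke Surplus

We have $0\le t(X)\le W(X)$. We also use three published facts.

- **(F1)** Take an optimal allocation that assigns all objects, and let $q_j$ be the Clarke payment of the winner of object $j$. At the prices $q$, each winner weakly prefers his own object to every other, and each loser bids at most $q_j$ for object $j$ [10].
- **(F2)** $t(X-a)\le t(X)$ for every $a\in X$ [4,5].
- **(F3)** $\sum_i t(b_{-i})\ge(n-2p)\,t(b)$ [3, Proposition 1; 4, Theorem 5].

**Lemma 1.** *Fix an optimal allocation $\pi$ for $Y$ that assigns all objects. Let $\mu$ be the largest entry in the bid of a loser. Let $\rho$ be the largest value of $y_{aj}-y_{a\pi(a)}$ over winners $a$ and objects $j$. Then the entries of each losing bid sum to at most $t(Y)$, and*

$$\rho\le t(Y)\le p^2\max(\mu,\rho).$$

**Proof:** The claim on losing bids and the bound on $\rho$ follow from (F1), since $\sum_jq_j=t(Y)$ and $q\ge0$. A winner pays the total gain of the others when $\pi$ is replaced by an optimal allocation without him. At most $p$ agents gain, and each gains at most $\max(\mu,\rho)$. There are $p$ winners. ∎

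## 3 Impossibility Results for Every Ranking

### 3.1 Zero Efficiency with Fewer than $p^2+2$ Agents

**Theorem 1.** *Let $n>p\ge2$. If a feasible, individually rational linear rebate function has efficiency $e>0$, then $n\ge p^2+2$.*

**Proof:** If $n=p+1$, the profile in which everyone bids $\mathbf 1$ has $t(b)=p$ and $t(b_{-i})=0$ for all $i$. By (1) and feasibility, $0\le f(X)\le t(X)$ whenever $|X|\le m$, so all rebates at this profile vanish. Hence $n\ge p+2$.

The same inequality gives $c_0=f(\emptyset)=0$. Together with (1), it also gives

$$\frac en\,t(X)\le f(X)\le t(X)\qquad\text{if } t(X-a)=0\text{ for all }a\in X.\tag{2}$$

Each placement of a tuple of bids in distinct slots defines a linear form in those bids. There are finitely many such forms. Call a point of a linear subspace $V$ *generic* if every one of these forms that vanishes at the point vanishes on all of $V$. Generic points are dense in $V$.

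<u>Observation 1:</u> Choose generic positive bids $x_1,\dots,x_p$ such that object $j$ is the unique favourite of $x_j$. Their surplus is zero, so $f(x_1,\dots,x_p)=0$. By genericity, the ranking places these bids in $p$ zero slots.

<u>Observation 2:</u> Let $X_\delta=\{x_1,\dots,x_p,\delta\mathbf 1\}$. For small $\delta>0$, each $x_j$ wins object $j$ and pays $\delta$. If any one agent is deleted, all the others get a favourite object and the surplus is zero. So (2) gives $ep\delta/n\le f(X_\delta)\le p\delta$.

Take a sequence $\delta\to0$ along which the placement is constant. In the limit, the form in $x_1,\dots,x_p$ vanishes. Thus these bids lie in zero slots, and $\delta\mathbf 1$ lies in a slot $k$ with $(c_k,\mathbf 1)>0$.

<u>Observation 3:</u> Fix objects $j\ne j'$. In the subspace of pairs $(x,y)$ with $x_j=x_{j'}$, choose a generic pair of positive bids such that the favourites of $x$ are exactly $j$ and $j'$, and the unique favourite of $y$ is $j$. For small $\delta>0$, the group $\{x+\delta u_j,\ y\}$ has surplus $\delta$. By (2), $f$ lies between $e\delta/n$ and $\delta$ on this group.

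Along a sequence $\delta\to0$, the two bids occupy fixed slots $k$ and $l$. Then $(c_k,x)+(c_l,y)=0$. By genericity, $c_l=0$ and $c_k=\lambda(u_j-u_{j'})$ for some $\lambda$. The rebate is then $\lambda\delta$, so $\lambda>0$.

We have found $p$ zero slots, one slot with positive coordinate sum, and $p(p-1)$ slots that are positive multiples of the different vectors $u_j-u_{j'}$. All these slots are distinct, so $n-1\ge p^2+1$. ∎

### 3.2 A Lower Bound on the Waste

We say that $f$ *has $M$ coefficients* if there are a constant $c_0$ and a set $C$ of $M$ real numbers such that, for every $Y$,

$$f(Y)=c_0+\sum_{a\in Y}\sum_{j=1}^pc_{aj}(Y)\,y_{aj},\qquad\text{with all }c_{aj}(Y)\in C.$$

The choice of $c_{aj}(Y)$ is arbitrary, and $f$ need not be continuous. A linear rebate function has at most $mp<n^2$ coefficients. So does a linear function of the sorted bid components.

**Theorem 2.** *Let $n>p\ge2$ and $n\ge2^{16}$, and let $d$ be an integer with $2\le d\le\sqrt n$. Suppose that $f$ has $M$ coefficients and that*

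$$\Big|\sum_if(b_{-i})-t(b)\Big|\le w\,t(b)\quad\text{for all }b.$$

*If $M<2^{d-1}$, or if $p\ge3$ and $M<d^d$, then $w\ge(nM)^{-8d}$.*

**Proof:** On groups with few non-zero bids, small waste forces $f$ to be close to one explicit function $g$. We exhibit more than $M$ well separated slopes of $g$, and show that each must be close to an element of $C$.

<u>Step 1:</u> *The function $g$.* Put $I(k,\nu)=\int_0^1(-z)^k(1-z)^{\nu-1}\,dz$. For a group $X$ of $s\le m$ bids, define

$$h(X)=\sum_{D\subseteq X}I(|D|,n-s)\,W(X-D),\qquad g(X)=W(X)-(n-1)h(X).$$

We have $\nu I(0,\nu)=1$. Integration by parts gives $\nu I(k,\nu)+kI(k-1,\nu+1)=0$ for $k\ge1$. Hence $(n-s)h(X)+\sum_ah(X-a)=W(X)$, and therefore

$$(n-s)g(X)+\sum_{a\in X}g(X-a)=t(X).$$

Subtracting this from (1) yields

$$(n-s)\,|f(X)-g(X)|\le w\,t(X)+\sum_{a\in X}|f(X-a)-g(X-a)|.$$

Since $t\le W$ and $W$ is monotone, induction on $s$ gives

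$$|f(X)-g(X)|\le w\,W(X)\qquad\text{whenever }2s+1\le n.\tag{3}$$

Now consider the sets $D\subseteq X$ that contain $\alpha$ specified agents and avoid $v$ other specified agents. By the binomial theorem, their weights $I(|D|,n-s)$ sum to

$$\omega(\alpha,v)=\int_0^1(-z)^\alpha(1-z)^{n-\alpha-v-1}\,dz=\frac{(-1)^\alpha}{(n-v)\binom{n-v-1}{\alpha}}.\tag{4}$$

<u>Step 2:</u> *Two families of groups.* Each group $X$ below contains a *probe* agent with bid $(H+\theta)u_1+Hu_2$, where $H=100d^2$ and $\theta\in[0,1]$. The other agents together have welfare below $H-1$. Thus $W(X)\le2H\le200n$, and the probe wins object 1 or 2 in every subgroup that contains him.

In each subgroup $S$, the object that the probe takes will not depend on $\theta$. So $W(S)$ is affine in $\theta$, with slope 1 if the probe is present and takes object 1, and slope 0 otherwise. Hence $g(X)$ is affine in $\theta$. Each family is indexed by a vector $\kappa$, and we write $\gamma(\kappa)$ for the slope of $g(X)$.

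*Family I ($p\ge2$).* Let $\kappa\in\{0,1\}^d$ with $\kappa_1=0$, and put $\beta_r=10(d+1-r)$. For $r=1,\dots,d$, add agents with bids

$$A_r=(\beta_r+2-4\kappa_r)\,u_1,\qquad B_r=\beta_r\,u_2.$$

Both lists are decreasing, and $s=2d+1$.

Let $S$ contain the probe. If $S$ has no $A$-agent, he takes object 1. If it has an $A$-agent but no $B$-agent, he takes object 2. Otherwise let $A_r$ and $B_l$ be the first of each kind in $S$. He takes object 1 exactly when $\theta+\beta_l>\beta_r+2-4\kappa_r$. This means that $l<r$, or that $l=r$ and $\kappa_r=1$.

So $\kappa_r$ matters only when the probe, $A_r$ and $B_r$ are present and the $2r-2$ earlier agents are absent. The slope of $W(X)$ itself is fixed, because $\kappa_1=0$. By (4),

$$\gamma(\kappa)=\gamma_0-(n-1)\sum_{r=1}^d\kappa_r\,\omega(2r-2,\,3),\tag{5}$$

where $\gamma_0$ does not depend on $\kappa$. This family has $2^{d-1}$ members.

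*Family II ($p\ge3$).* Let $\kappa\in\{1,\dots,d\}^d$. For $l=1,\dots,2d$, put $\beta_l=10d(2d+1-l)$ and $\delta_l=4(2d-l)$. Add agents with bids

$$A_r=(\beta_{d+r}+\delta_{\kappa_r}-2)\,u_1\quad(1\le r\le d),\qquad B_l=(\beta_l+\delta_l)\,u_2+\beta_l\,u_3\quad(1\le l\le2d).$$

Here $s=3d+1$. The $\delta_l$ decrease and lie in $[0,8d)$, while consecutive $\beta_l$ differ by $10d$. The bids $A_r$ decrease and exceed $10d$.

Let $S$ contain the probe. If $S$ has no $A$-agent, he takes object 1. If it has an $A$-agent and at most one $B$-agent, he takes object 2. Otherwise let $A_r$ be the first $A$-agent in $S$, and let $B_k,B_l$ with $k<l$ be the first two $B$-agents.

If the probe takes object 1, the others obtain $\beta_k+\beta_l+\delta_k$. If he takes object 2, they obtain $\beta_k+\beta_{d+r}+\delta_{\kappa_r}-2$. He therefore takes object 1 exactly when

$$\theta+\beta_l+\delta_k>\beta_{d+r}+\delta_{\kappa_r}-2.$$

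This means that $l<d+r$, or that $l=d+r$ and $k\le\kappa_r$.

Each choice of $r$ and $k\le\kappa_r$ in the last case specifies four present agents and $(r-1)+(d+r-2)$ absent agents. In $X$ itself, $l=2<d+1$, so the slope of $W(X)$ is fixed. By (4),

$$\gamma(\kappa)=\gamma_0-(n-1)\sum_{r=1}^d\kappa_r\,\omega(d+2r-3,\,4),\tag{6}$$

again with $\gamma_0$ independent of $\kappa$. This family has $d^d$ members.

<u>Step 3:</u> *The slopes are separated.* In both families, $s\le4\sqrt n$, so (3) applies. Let $\Omega_r$ be the absolute value of the coefficient of $\kappa_r$ in (5) or (6). Formula (4) gives $\Omega_r\ge n^{-s}$ and

$$\frac{\Omega_{r+1}}{\Omega_r}\le\Big(\frac{2s}{n}\Big)^2\le\frac{64}{n}\le\frac1{4d}.$$

If $\kappa$ and $\kappa'$ first differ at index $r$, then

$$|\gamma(\kappa)-\gamma(\kappa')|\ge\Omega_r\Big(1-d\sum_{i\ge1}(4d)^{-i}\Big)\ge\tfrac12n^{-s}.\tag{7}$$

<u>Step 4:</u> *Every slope is close to a coefficient.* Fix $\kappa$. The group $X$ has at most $2s$ non-zero entries. Thus, at each $\theta$, the value $f(X)$ agrees with one of at most $L=M^{2s}$ affine functions of $\theta$, all with slopes in $C$.

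Two of the points $0,1/L,\dots,1$ use the same affine function. Let $c\in C$ be its slope. Applying (3) at both points gives

$$|c-\gamma(\kappa)|\le400\,nLw.$$

By hypothesis, one of the families has more than $M$ members, so two of its members yield the same $c$. Then (7) gives $\frac12n^{-s}\le800\,nM^{2s}w$. As $s\le3d+1$, we conclude that $w\ge n^{-s-2}M^{-2s}\ge(nM)^{-8d}$. ∎

**Corollary 1.**

1. *A feasible rebate function with at most $n^2$ coefficients has waste at least $n^{-O(\log n)}$ if $p\ge2$, and at least $n^{-O(\log n/\log\log n)}$ if $p\ge3$. The implied constants are absolute.*
2. *For fixed $p\ge2$ and large $n$, a worst case optimal rebate function with $M$ coefficients has $M>2^{\sqrt n/4}$.*

**Proof:** For part 1 and large $n$, take $d=\lceil2\log_2n\rceil+2$ and $d=\lceil3\log n/\log\log n\rceil$ respectively. For part 2, suppose $M\le2^{\sqrt n/4}$ and take $d=\lfloor\sqrt n/4\rfloor+2$. The waste is then at least $2^{-n/2-O(\sqrt n\log n)}$, which exceeds $w^*(n,p)$. ∎

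## 4 A Linear Redistribution Mechanism with Non-Zero Efficiency

The slots forced by Theorem 1 turn out to be sufficient.

**Theorem 3.** *If $p\ge2$ and $n\ge p^2+2$, then for a suitable ranking there is a feasible, individually rational linear rebate function with efficiency at least $(n-2p)/(2p^5n)>0$.*

**Proof:** Use one *difference slot* $u_j-u_{j'}$ for each ordered pair $j\ne j'$, and one *sum slot* $p^2\mathbf 1$. The remaining slots, of which there are at least $p$, are zero slots.

Given $Y$, take $\pi,\mu,\rho$ as in Lemma 1. Here and below, arbitrary choices are fixed once for each multiset $Y$. Let $F(Y)$ be the linear form under the following ranking.

- If $\rho\le p^2\mu$, put the winners in zero slots, and put a loser with an entry $\mu$ in the sum slot. Place the other losers arbitrarily. A loser in a difference slot contributes at least $-\mu$, so
$$F(Y)\ge p^2\mu-p(p-1)\mu=p\mu.$$
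- If $\rho>p^2\mu$, choose a winner $a$ and an object $j$ that attain $\rho$. Put $a$ in the slot $u_j-u_{\pi(a)}$ and the other winners in zero slots. Place the losers arbitrarily. Then
$$F(Y)\ge\rho-p(p-1)\mu\ge\rho/p.$$

In both cases $F(Y)\ge\max(\mu,\rho)/p\ge t(Y)/p^3$. By Lemma 1, each difference slot contributes at most $t(Y)$, and the sum slot contributes at most $p^2t(Y)$. So $f=F/(2p^2n)$ satisfies

$$\frac{t(Y)}{2p^5n}\le f(Y)\le\frac{t(Y)}{n}.$$

This gives individual rationality. Feasibility follows from (F2), and the efficiency bound from (F3). ∎

## 5 A Linear Redistribution Mechanism Matching the Lower Bound

**Theorem 4.** *Fix $p\ge2$. For all large $n$ and a suitable ranking, there is a feasible, individually rational linear rebate function with waste at most $n^{-\Omega(\log n)}$ if $p=2$, and at most $n^{-\Omega(\log n/\log\log n)}$ if $p\ge3$. The implied constants may depend on $p$.*

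We first design a non-linear rebate function with small waste and few gradients. We then provide slots for all its gradients, and fill the unwanted slots with losing bids that nearly cancel.

Throughout this section, $d\ge1$ is an integer parameter and $K=p(p+d+1)$. We assume that $6K\le m$.

### 5.1 A Target Rebate Function with Few Gradients

A *core* of a group $X$ is a set $Q$ of $K$ agents that contains $p+d+1$ highest bidders for each object.

If at most $d+1$ agents are deleted, then $p$ of these bidders remain for each object. An object held by an agent outside $Q$ can therefore be moved, without loss, to an unassigned member of $Q$. Thus $W(X-D)=W(Q-D)$ for $|D|\le d+1$. Since $t(S)=W(S)-\sum_{a\in S}(W(S)-W(S-a))$, we obtain

$$t(X-D)=t(Q-D)\qquad\text{for }|D|\le d.\tag{8}$$

Let $J$ be a uniformly random $k$-element subset of $X$. Define

$$\Delta_k(X)=\mathbb E\sum_{D\subseteq J}(-1)^{|D|}\,t(X-D),\qquad G(Y)=\frac1n\sum_{k=0}^{d-1}\Delta_k(Y).$$

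**Lemma 2.** *For all $Y$ and $b$,*

$$G(Y)\ge\frac{t(Y)}{2n},\qquad\Big|\sum_iG(b_{-i})-t(b)\Big|\le\Big(\frac{2K}{n}\Big)^dt(b).$$

**Proof:** Let $k\le d$. By (8), the alternating sum vanishes unless $J\subseteq Q$. By (F2), its absolute value is at most $2^kt(X)$. Hence

$$|\Delta_k(X)|\le(2K/|X|)^k\,t(X).$$

Since $\Delta_0=t$ and $2K/m\le1/3$, the first claim follows.

Splitting the sets $D$ according to whether they contain one random member of $J$ gives

$$\Delta_{k+1}(b)=\Delta_k(b)-\frac1n\sum_i\Delta_k(b_{-i}).$$

Therefore $\sum_iG(b_{-i})$ telescopes to $t(b)-\Delta_d(b)$. ∎

**Lemma 3.** *There is a set $\Gamma\subset\mathbb R^p$, depending only on $n,p,d$, with*

$$|\Gamma|\le M_d:=\binom{K^{p-1}+d+1}{d+1}^{p}\qquad\text{and}\qquad\|\gamma\|_1\le2^{d+1}\ \text{ for all }\gamma\in\Gamma,$$

*that has the following property. For every $Y$ there are a set $Q$ of $K$ agents and vectors $\gamma_a\in\Gamma$, $a\in Q$, such that*

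$$G(Y)=\sum_{a\in Q}(\gamma_a,y_a),\qquad\sum_{a\in Q}\gamma_a=\frac{\mathbf 1}{n}.\tag{9}$$

**Proof:** Expanding $t$ in terms of $W$ gives

$$G(Y)=\sum_{D\subseteq Y,\ |D|\le d}\lambda_{|D|}\,W(Y-D),$$

where the $\lambda_k$ depend only on $n$ and $d$. In each $t(S)$, the coefficients of $W$ sum to 1, and their absolute values sum to at most $2n$. It follows that

$$\sum_D\lambda_{|D|}=\frac1n,\qquad\sum_D|\lambda_{|D|}|\le2^{d+1}.$$

Suppose first that all entries of $Y$ are positive and that distinct allocations have distinct values. Let $Q$ be a core. Each group $Y-D$ has a unique optimal allocation, and it assigns all objects to members of $Q$. Let $\gamma_{aj}$ be the sum of $\lambda_{|D|}$ over those $D$ for which $a$ wins object $j$ in $Y-D$. Then (9) and the norm bound hold.

It remains to count the possible vectors $\gamma_a$. Let $\pi$ assign all objects to a set $P\subseteq Q$, and suppose that $\pi$ is optimal for $P$. Let $B(\pi)$ be the set of agents $z\notin P$ such that $\pi$ is not optimal for $P+z$. We claim that $\pi$ is optimal for $Y-D$ if and only if

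$$D\cap P=\emptyset\quad\text{and}\quad B(\pi)\subseteq D.$$

Necessity is clear. For sufficiency, suppose that $\pi$ is not optimal, and compare it with the optimal allocation. Their symmetric difference consists of alternating cycles and paths. Both allocations assign every object, so each path has one end in $P$ and the other at an agent outside $P$. No component contains more than one agent outside $P$. Some component improves $\pi$, so $Y-D$ contains a member of $B(\pi)$. This proves the claim.

The total weight of the sets $D$ for which $\pi$ is optimal is therefore $\Lambda(|B(\pi)|)$, where

$$\Lambda(r)=\sum_{k=r}^d\binom{m-p-r}{k-r}\lambda_k.$$

This is zero for $r>d$. At most $K^{p-1}$ allocations $\pi$ give object $j$ to $a$. So $\gamma_{aj}$ is a sum of at most $K^{p-1}$ terms taken from $\Lambda(0),\dots,\Lambda(d)$. There are at most $\binom{K^{p-1}+d+1}{d+1}$ such sums. We let $\Gamma$ be the set of all vectors $\gamma_a$ that arise in this way.

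An arbitrary $Y$ is a limit of groups of the above kind. Along a subsequence, $Q$ and the vectors $\gamma_a$ are constant. Then (9) follows from the continuity of $G$. ∎

### 5.2 Losing Bids that Nearly Cancel

Let $Z$ be a group of bids in $[0,\tau]^p$, and let $R\ge2$ be an integer. A *relation* consists of two disjoint subgroups of $2^{d-1}$ agents each, whose sums differ by at most $(2/R)^d\tau$ in every coordinate. We call the two subgroups its *plus side* and its *minus side*.

**Lemma 4.**

1. *Any $2^{d+1}R^p$ members of $Z$ contain a relation.*
2. *If $|Z|\ge K4^{d+1}R^p$, then there are an agent $z_0\in Z$ and $K$ relations that have $z_0$ on the plus side and are otherwise disjoint.*

**Proof:** For part 1 we use differencing [9]. Suppose that $N$ vectors lie in a cube of side $\sigma$. Divide the cube into $R^p$ equal cells, and pair the vectors within each cell. Replace each pair by its difference, and discard the unpaired vectors. This leaves $N'\ge(N-R^p)/2$ vectors in $[-\sigma/R,\sigma/R]^p$, a cube of side $2\sigma/R$.

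Since $N'+R^p\ge(N+R^p)/2$, some vector survives $d$ rounds. It is a signed sum of $2^d$ original bids, half with each sign, and it gives a relation.

For part 2, choose for each $z\in Z$ a maximal family of relations that contain $z$ and are otherwise disjoint. Suppose that every such family has fewer than $K$ members. Let $U(z)$ be the set of agents other than $z$ in the family of $z$. Then $|U(z)|<K2^d$, and every relation containing $z$ meets $U(z)$.

Form a graph on $Z$ by joining each $z$ to the members of $U(z)$. Every subgraph has average degree below $K2^{d+1}$, so the graph can be properly coloured with $K2^{d+1}$ colours. Some colour class has at least $2^{d+1}R^p$ members, and by part 1 it contains a relation. For any $z$ in this relation, the relation also contains a member of $U(z)$. This contradicts the colouring.

So some family has at least $K$ members. Exchanging sides where necessary puts its common agent on the plus side. ∎

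### 5.3 The Proposed Mechanism

**Proof of Theorem 4:** Let $d$ be the largest integer with $KM_d2^d\le n^{1/5}$, and put $R=\lfloor n^{1/(2p)}\rfloor$.

For $p=2$ we have $M_d\le4^{K+d+1}=2^{O(d)}$, so $d=\Omega(\log n)$. For $p\ge3$ we have $M_d\le(K^{p-1}+1)^{p(d+1)}=d^{O(d)}$, so $d=\Omega(\log n/\log\log n)$. In both cases $K=O(\log n)$, so $6K\le m$ for large $n$.

<u>Step 1:</u> *The slots.* There is one *anchor* slot, with coefficient $\mathbf 1/n$. For each $\gamma\in\Gamma$ there are $K$ *blocks*. Each such block has $2^{d-1}$ slots with coefficient $\gamma$ and $2^{d-1}$ slots with coefficient $-\gamma$. The blocks use at most $n^{1/5}$ slots in all. The remaining slots are zero slots.

<u>Step 2:</u> *The ranking.* Given $Y$, take $Q$ and the vectors $\gamma_a$ from Lemma 3. Fix an optimal allocation that assigns all objects, and let $Z$ be the set of its losers outside $Q$. By Lemma 1, their bids lie in $[0,\tau]^p$ with $\tau=t(Y)$. For large $n$,

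$$|Z|\ge n/2\ge4n^{9/10}\ge K4^{d+1}R^p.$$

Lemma 4(2) gives an agent $z_0$ and $K$ relations through him. We fill the slots as follows.

- Put $z_0$ in the anchor slot.
- Give each $a\in Q$ its own block with vector $\gamma_a$, and one of these $K$ relations. Put the plus side in the slots $\gamma_a$ and the minus side in the slots $-\gamma_a$, but with $a$ in place of $z_0$.
- Fill every other block with a relation on unused members of $Z$, again with the plus side in the slots $\gamma$. Lemma 4(1) provides these relations, since at most $n^{1/5}+1$ members of $Z$ are ever used.
- Put all remaining agents in zero slots.

<u>Step 3:</u> *The rebate.* Let $F(Y)$ be the resulting linear form. The block of $a$ contributes $(\gamma_a,\,y_a-y_{z_0})$, and each other block contributes zero, up to an error of at most $2^{d+1}(2/R)^dt(Y)$ per block. By (9),

$$\Big(\frac{\mathbf 1}{n},\,y_{z_0}\Big)+\sum_{a\in Q}(\gamma_a,\,y_a-y_{z_0})=G(Y).$$

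There are at most $KM_d$ blocks, so

$$|F(Y)-G(Y)|\le\xi\,\frac{t(Y)}{n},\qquad\text{where }\xi=2n^{6/5}(2/R)^d.$$

Since $d\to\infty$, we have $\xi\le n^{-d/(3p)}\le1/2$ for large $n$. Lemma 2 now gives $F\ge0$. Lemma 2 and (F2) also give

$$\Big|\sum_iF(b_{-i})-t(b)\Big|\le\zeta\,t(b),\qquad\text{where }\zeta=\xi+(2K/n)^d\le2n^{-d/(3p)}.$$

The linear rebate function $f=F/(1+\zeta)$ is therefore individually rational and feasible. Its waste is at most $2\zeta\le4n^{-d/(3p)}$. ∎

## 6 Conclusion

We studied deterministic, anonymous linear rebate functions for heterogeneous objects under arbitrary rankings. The impossibility theorem of Gujar and Narahari extends to every ranking exactly when $n\le p^2+1$. For fixed $p$ and large $n$, the best ranking makes the waste smaller than every inverse polynomial, but no ranking makes it exponentially small. The rates for two objects and for more objects differ because a group of $O(d)$ bids can force $2^{\Theta(d)}$ slopes in the first case and $d^{\Theta(d)}$ in the second.

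The mechanism of Theorem 4 is meant to show that the lower bound is tight, and it needs very large $n$. We have not determined the constants in the exponents. It would also be interesting to know what linear rebate functions can achieve without anonymity.

## References

1. M. J. Bailey. The demand revealing process: To distribute the surplus. *Public Choice*, 91(2):107–126, 1997.
2. R. Cavallo. Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. In *AAMAS*, pages 882–889, 2006.
3. S. Gujar and Y. Narahari. On optimal linear redistribution of VCG payments in assignment of heterogeneous objects. arXiv:0812.4792, 2008.
4. S. Gujar and Y. Narahari. Redistribution mechanisms for assignment of heterogeneous objects. *Journal of Artificial Intelligence Research*, 41:131–154, 2011.
5. M. Guo. VCG redistribution with gross substitutes. In *AAAI*, 2011.
6. M. Guo. Worst-case optimal redistribution of VCG payments in heterogeneous-item auctions with unit demand. In *AAMAS*, pages 745–752, 2012.
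7. M. Guo. Asymptotically optimal public project redistribution without bounded precision: A complex-analytic proof. arXiv:2610.10995, 2026.
8. M. Guo and V. Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. *Games and Economic Behavior*, 67(1):69–98, 2009.
9. N. Karmarkar and R. M. Karp. The differencing method of set partitioning. Technical Report UCB/CSD 82/113, University of California, Berkeley, 1982.
10. H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3):461–479, 1983.
11. P. Manisha, C. V. Jawahar, and S. Gujar. Learning optimal redistribution mechanisms through neural networks. In *AAMAS*, 2018.
12. H. Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. *Journal of Economic Theory*, 144(1):96–119, 2009.

## A Rankings and Equal Bids

### A.1 Rankings that Keep Equal Bids Together

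The ranking of [3] lists the zero bids last. The next result extends the impossibility theorem to every ranking that lists them consecutively, wherever it puts them.

**Proposition 1.** *Let $n>p\ge2$. If a ranking always lists the zero bids consecutively, then every feasible, individually rational linear rebate function with this ranking has efficiency zero.*

**Proof:** Suppose that the efficiency is positive. Then $m\ge5$ by Theorem 1, and the observations in its proof apply.

A group with two non-zero bids places them in one of the slot pairs $\{1,2\}$, $\{1,m\}$, $\{m-1,m\}$. By Observation 3, each ordered pair $j\ne j'$ needs one of these slot pairs to consist of a zero slot and a positive multiple of $u_j-u_{j'}$. Different ordered pairs need different slot pairs. Hence $p(p-1)\le3$, and $p=2$.

By Observation 1, the remaining slot pair consists of two zero slots. It cannot be $\{1,2\}$, since $c_m$ would then be a positive multiple of both $u_1-u_2$ and $u_2-u_1$. By symmetry it cannot be $\{m-1,m\}$. So it is $\{1,m\}$, and $c_2$ and $c_{m-1}$ are non-zero vectors with coordinate sum zero.

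A group with three non-zero bids must use slot 2 or slot $m-1$. But the group of Observation 2 uses two zero slots and a slot with positive coordinate sum. This is a contradiction. ∎

### A.2 Profiles without Ties

Call a group *tie-free* if its bids are pairwise distinct and have positive entries. The mechanisms of Theorems 3 and 4 can be restricted to tie-free profiles. The next result shows that nothing better is possible there.

**Proposition 2.** *Suppose that a linear rebate function $f$, with a ranking defined only on tie-free groups, is feasible and individually rational and has efficiency at least $e$ on tie-free profiles. Then the same coefficients, with a suitable ranking, have these properties on all profiles.*

**Proof:** Fix a free ultrafilter on the positive integers. For $Y=\{y_1,\dots,y_m\}$ in lexicographic order, define

$$\tilde f(Y)=\lim_{l_1}\cdots\lim_{l_m}f\big(y_1+\mathbf 1/l_1,\ \dots,\ y_m+\mathbf 1/l_m\big),$$

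with every limit taken along the ultrafilter. Once $l_1,\dots,l_{k-1}$ are fixed, only finitely many values of $l_k$ create a tie with an earlier bid. So the expression is well defined.

There are finitely many placements of the bids in the slots, and the iterated limit selects one of them. Thus $\tilde f$ is a linear rebate function with the same coefficients, and $\tilde f\ge0$.

Now sort an arbitrary profile $b$ lexicographically, and perturb it in the same way to $b'$. Apply the iterated limit to

$$e\,t(b')\le\sum_if(b'_{-i})\le t(b').$$

The $i$th term does not depend on $l_i$, so its limit is $\tilde f(b_{-i})$. Since $t$ is continuous, we obtain $e\,t(b)\le\sum_i\tilde f(b_{-i})\le t(b)$. ∎
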